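# Rate Optimal Interacting Particle Approximations for Elliptic Diffusions with Signal Dependent Observation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous time filtering problem on a bounded time interval, when signal and observation together form a uniformly elliptic diffusion with smooth bounded coefficients. The observation noise may depend on the signal, so that the reference probability method is not available. We prove that the genetic type particle system built on the Euler scheme, with $M$ time steps and polynomially many particles, converges to the optimal filter for every such model whose initial law has all moments. When the covariance of the observation noise does depend on the signal, its time averaged mean square error over bounded Lipschitz functions is within a constant factor of the least error of any method using the same samples. This holds even though the least error may tend to zero arbitrarily slowly. Under the same conditions on the coefficients, taken uniformly in an unknown parameter, the Euler likelihood also gives asymptotically exact posterior distributions for that parameter. Without ellipticity of the signal, the Euler filter can fail to converge to the optimal filter.

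**Keywords:** Non linear filtering, signal dependent noise, Euler scheme, interacting particle systems, error bounds.

**Code A.M.S.:** 60G35, 93E11, 65C35, 62M20.

## 1 Introduction

### 1.1 Background and Motivations

This work concerns the numerical solution of the filtering problem for a general diffusion $(X,Y)$ of which only $Y$ is observed.

Crisan, Del Moral and Lyons [3] treated the model $dY=h(X)dt+dV$, with $V$ independent of $X$. They combined Picard's time discretization [18] with a genetic type particle system. With $M$ steps and $N$ particles they obtained an error of order $M^{-1/2}+\sqrt{M/N}$. Their closing remarks point to general signal/observation pairs as a much harder problem. Their proof uses a Girsanov change of measure under which $Y$ is a Brownian motion, and so do later schemes of higher order such as [5].

This change of measure does not exist when the observation noise depends on the signal, as in stochastic volatility models. The quadratic variation of $Y$ then reveals a function of the signal exactly. The brackets of that function reveal further functions, and so on. Equations for such singular filters have been obtained under structural assumptions by Joannides and LeGland [12] and by Crisan, Kouritzin and Xiong [4].

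The closest numerical results are the following.

* Del Moral, Jacod and Protter [6] give particle methods for general pairs, with the sampling step held fixed. The observation times are also fixed in the recent work on degenerate noise [21].
* Nelson and Foster [16] study high frequency volatility filters and find the optimal ones within a class of ARCH recursions.
* Particle filters based on the Euler scheme are used in practice [13]. There, as in Bayesian inference for diffusions [19], the discretization error is reduced by simulating extra points between the samples.

We know of no convergence theorem for the plain Euler filter of a general pair as the sampling step tends to zero.

There is a reason to doubt that one holds. Each increment of a diffusion has a skewness of order $M^{-1/2}$, which the Euler scheme ignores. Over $M$ steps this changes the log-likelihood by a term of order one. Known comparisons of the two statistical models accordingly use a coarser observation grid [14] or a random time change [8]. We show in Section 2.3 that the Euler filter can indeed fail.

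Our main result is that it never fails for a smooth elliptic pair, and that it has the best possible order in every such model with signal dependent observation noise. We do not need to know what that order is. The proof splits the Euler error in two parts. The part involving the signal noise is removed by a coupling. The remaining part depends only on quantities which the continuous observation reveals exactly. It can therefore be replaced by a function of the samples, which cancels in Bayes' formula. The price of this replacement is the error of estimating revealed quantities from the samples, and every method pays that price.

The paper is organized as follows. Section 2 studies the discrete time approximating model. Section 3 studies the particle system and the order of convergence.

### 1.2 Description of the Model and Statement of the Results

Let $p,q\ge1$ and $d=p+q$. The process $Z=(X,Y)$, with values in $\mathbb R^p\times\mathbb R^q$, solves on $[0,1]$

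$$
\begin{cases}
dY_t=h(Z_t)\,dt+\alpha(Z_t)\,dV_t,\\
dX_t=b(Z_t)\,dt+\beta(Z_t)\,dY_t+s(Z_t)\,dB_t .
\end{cases}\tag{1}
$$

Here $(B,V)$ is a standard Brownian motion in $\mathbb R^p\times\mathbb R^q$, $Y_0=0$, and $X_0$ is independent of $(B,V)$ with law $\nu$. Put $A=\alpha\alpha^\star$ and $S=ss^\star$. We assume:

**(H1)** The coefficients and their derivatives of all orders are bounded, and $\nu$ has moments of all orders.

**(H2)** $A\ge\lambda I$ and $S\ge\lambda I$ for some $\lambda>0$.

Every uniformly elliptic diffusion with such coefficients can be written, in law, in the form (1).

Let $t_k=k/M$, $\varepsilon=M^{-1/2}$ and $\Delta Y_k=Y_{t_{k+1}}-Y_{t_k}$. With all coefficients evaluated at $(x,Y_{t_k})$, define

* $g_k(x)$, the density of $\mathcal N(\varepsilon^2h,\varepsilon^2A)$ at the point $\Delta Y_k$;
* $K_k(x,\cdot)=\mathcal N(x+\varepsilon^2b+\beta\,\Delta Y_k,\ \varepsilon^2S)$.

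Given the observations and the earlier generations, the particles $\xi_k^1,\dots,\xi_k^N$ are independent with common law $\mu_k$, where

$$
\mu_0=\nu,\qquad \mu_{k+1}=\sum_{i=1}^N\frac{g_k(\xi_k^i)}{\sum_jg_k(\xi_k^j)}\,K_k(\xi_k^i,\cdot).\tag{2}
$$

For the model of [3], this is the algorithm of that paper with the Euler transition.

Let $\mathcal F$ be the set of 1-Lipschitz functions on $\mathbb R^d$ bounded by 1. Let $\mathcal Y_t$ be the completed σ-field generated by $Y$ up to time $t$. We compare four random measures on $\mathbb R^d$:

* the optimal filter, $\pi_tf=E(f(Z_t)\mid\mathcal Y_t)$;
* the sampled filter, $\hat\pi_nf=E(f(Z_{t_n})\mid Y_{t_0},\dots,Y_{t_n})$;
* the Euler filter $\bar\pi_n$, which is the same conditional law computed for the Euler scheme of (1) and evaluated at the true samples;
* the particle filter, $\pi_n^{M,N}f=N^{-1}\sum_if(\xi_n^i,Y_{t_n})$.

A *method* is a sequence $m=(m_n)$ of random probability measures, where $m_n$ depends only on $Y_{t_0},\dots,Y_{t_n}$ and on randomness independent of $Z$. Its error is

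$$
\mathcal E(m)=\sup_{f\in\mathcal F}\Big(\frac1M\sum_{n=1}^ME|\pi_{t_n}f-m_nf|^2\Big)^{1/2}.
$$

By orthogonality,

$$
E|\pi_{t_n}f-m_nf|^2=E|\pi_{t_n}f-\hat\pi_nf|^2+E|\hat\pi_nf-m_nf|^2 .\tag{3}
$$

Hence $e_M=\mathcal E(\hat\pi)$ is the least error of any method for the given model, whatever its cost. Below, $c$ and $C$ denote positive constants which depend on the model but not on $M$, $N$, $n$ or $f$.

**Theorem 1.1** *Assume (H1) and (H2), and let $N\ge M^{(p+7)/4}$.*

*(i) As $M\to\infty$ we have $\mathcal E(\pi^{M,N})\to0$, and $\pi^{M,N}_{\lfloor Mt\rfloor}f\to\pi_tf$ in $L^2$ for every $t\in(0,1]$ and $f\in\mathcal F$.*

*(ii) If $A(x,y)$ is not a function of $y$ alone, then for all large $M$*

$$
e_M\le\mathcal E(\pi^{M,N})\le C\,e_M .
$$

With respect to the sampled filter there is an explicit order, the same for all models.

**Theorem 1.2** *Assume (H1) and (H2). For every $\delta\in(0,1)$ and all $M,N\ge1$,*

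$$
\max_{n\le M}\ \sup_{f\in\mathcal F}E|\hat\pi_nf-\pi_n^{M,N}f|^2\le C_\delta\Big(\frac1{M^{1/4}}+\frac{M^{1+p/4}}{N^{1-\delta}}\Big).
$$

The time discretization is controlled in the Hellinger distance, $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The coefficients may even be unknown.

**Theorem 1.3** *Let the coefficients depend measurably on a parameter $\vartheta$ in a Polish space, with the bounds on them in (H1) and (H2) uniform in $\vartheta$. Let $(\vartheta,X_0)$ have any law and be independent of $(B,V)$. Let $\hat\Pi_n$ and $\bar\Pi_n$ be the exact and the Euler posterior laws of $(\vartheta,Z_{t_n})$ given $Y_{t_0},\dots,Y_{t_n}$. Then*

$$
\max_{n\le M}E\,H^2(\hat\Pi_n,\bar\Pi_n)\le CM^{-1/4},
$$

*where the expectation is under the exact model and includes the prior.*

No identifiability condition is needed here. The last theorem shows that the ellipticity of the signal cannot simply be dropped, and that Theorem 1.1 (i) admits no universal rate.

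**Theorem 1.4** *(i) There is a model satisfying (H1) and $A\ge\lambda I$, with $S=0$, and an $f\in\mathcal F$, such that $\bar\pi_Mf$ does not converge in probability to $\pi_1f$.*

*(ii) For every sequence $r_M\to0$ there is a model satisfying (H1) and (H2), with $p=q=1$, such that $e_M\ge r_M$ for infinitely many $M$.*

## 2 Discrete time approximating model

In Sections 2.1 and 2.2 the parameter $\vartheta$ may be present. We regard it as part of the initial state and omit it from the notation. All constants are uniform in $\vartheta$, and no moment of $\nu$ is used. Throughout the paper we may assume that $M$ is large.

### 2.1 Comparison of Filtering Problems

We use the following standard facts. The quantity $H$ is a metric on finite measures, and $H^2(\sum\mu_i,\sum\mu_i')\le\sum H^2(\mu_i,\mu_i')$. For probability measures, $H^2\le\mathrm{KL}\le\chi^2$. These quantities decrease when the same Markov kernel is applied to both measures. For probability measures and $\Phi\ge0$,

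$$
\mu\Phi\le2\mu'\Phi+2\|\Phi\|H^2(\mu,\mu'),\qquad|\mu f-\mu'f|\le2\|f\|H(\mu,\mu').\tag{4}
$$

For Gaussian laws $\mathcal N(m,\Sigma)$ and $\mathcal N(m',\Sigma')$, with covariances in a compact set of positive definite matrices, the explicit formulas give

$$
H^2\le C(|m-m'|^2+|\Sigma-\Sigma'|^2),\qquad1+\chi^2\le e^{C(|m-m'|^2+|\Sigma-\Sigma'|^2)}.\tag{5}
$$

The second bound requires $|\Sigma-\Sigma'|\le c$.

**Lemma 2.1** *Let $\mu$ be a probability measure and $\mu'$ a finite measure on a product of two Polish spaces, with equivalent marginals in the second variable $y$. Then*

$$
\int H^2\big(\mu(\cdot|y),\mu'(\cdot|y)\big)\,\mu(dy)\le4H^2(\mu,\mu').
$$

**Proof:** Disintegrate a common dominating measure. For fixed $y$, write the square roots of the two densities as $ru$ and $r'u'$, with $r,r'\ge0$ and $u,u'$ unit vectors of $L^2$. Then

$$
r\|u-u'\|\le\|ru-r'u'\|+|r-r'|\le2\|ru-r'u'\|.
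$$

Square and integrate in $y$. ∎

The next lemma is a known type of estimate from the theory of Hellinger processes [11, Chapter V]. We prove the form we need.

**Lemma 2.2** *Let $\ell_k>0$ be adapted to a filtration $(\mathcal G_k)$, with $E(\ell_k|\mathcal G_{k-1})=1$. Let $\Lambda_k=\ell_1\cdots\ell_k$. Then $E(\sqrt{\Lambda_n}-1)^2$ is bounded by each of*

$$
10\sum_{k\le n}E(\sqrt{\ell_k}-1)^2,\qquad10\sum_{k\le n}E\big(\Lambda_{k-1}(\sqrt{\ell_k}-1)^2\big).
$$

**Proof:** Put $h_k=E((\sqrt{\ell_k}-1)^2|\mathcal G_{k-1})$, so that $E(\sqrt{\ell_k}|\mathcal G_{k-1})=1-h_k/2$. Let $\tau=n\wedge\inf\{k:\Lambda_k>4\}$. Then

$$
E(\sqrt{\Lambda_\tau}-1)^2=2(1-E\sqrt{\Lambda_\tau})=E\sum_{k\le\tau}\sqrt{\Lambda_{k-1}}\,h_k\le2\sum_kEh_k .
$$

On $\{\tau<n\}$ we have $E((\sqrt{\Lambda_n}-1)^2|\mathcal G_\tau)\le\Lambda_\tau+1\le5(\sqrt{\Lambda_\tau}-1)^2$. This gives the first bound. For the second, apply the first to the variables $1/\ell_k$ under the probability with density $\Lambda_n$. ∎

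Suppose that $(U_k)$ is adapted and that $U_{k+1}$ has conditional law $P_k$ given $\mathcal G_k$. Let $Q_k=Q_k(U_0,\dots,U_k;\cdot)$ be other probability kernels, and suppose all these kernels have positive densities. Let $Q^*$ be the law with the same initial distribution and with kernels $Q_k$. Taking $\ell_{k+1}=(dQ_k/dP_k)(U_{k+1})$ gives

$$
H^2\big(\mathrm{Law}(U_0,\dots,U_n),Q^*\big)\le10\sum_{k<n}E\,H^2(P_k,Q_k).\tag{6}
$$

The filtration here may be larger than that of $U$.

### 2.2 Time Discretization Scheme

#### 2.2.1 What one Euler step leaves out

Write (1) as $dZ=\kappa(Z)dt+\sigma(Z)dW$. The matrix $a=\sigma\sigma^\star$ is uniformly elliptic and its $Y$-block is $A$. Let $T^{\rm ex}$ be the exact transition kernel over time $\varepsilon^2$. The Euler kernel is

$$
T(z,\cdot)=\mathcal N(z+\varepsilon^2\kappa(z),\varepsilon^2a(z)).
$$

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. For a tensor $\gamma$ put

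$$
R[\Sigma,\gamma]=-\frac1{4\varphi_\Sigma}\sum_{i,j,l}\gamma^{ijl}\,\partial_{ijl}\varphi_\Sigma .
$$

This is an odd cubic polynomial whose coefficients are smooth in $(\Sigma,\gamma)$. It is orthogonal in $L^2(\varphi_\Sigma)$ to all polynomials of degree at most two. We take

$$
\gamma^{ijl}(z)=\sum_{m=1}^da^{lm}(z)\,\partial_ma^{ij}(z),\qquad R_z=R[a(z),\gamma(z)].
$$

Let $\psi(t)=(-\frac12)\vee(t\wedge\frac12)$. It is odd and satisfies $|\psi(t)-t|\le4|t|^3$. Define the probability kernel

$$
\tilde T(z,dz')=\big(1+\psi(\varepsilon R_z(u))\big)\,T(z,dz'),\qquad u=\frac{z'-z-\varepsilon^2\kappa(z)}\varepsilon .
$$

The following is the first Edgeworth expansion, stated in quadratic mean. Derivatives of the density are represented as in Gobet [9].

**Lemma 2.3** *Uniformly in $z$, $H(T^{\rm ex}(z,\cdot),\tilde T(z,\cdot))\le C\varepsilon^2$.*

**Proof:** By Brownian scaling, under $T^{\rm ex}(z,\cdot)$ the variable $u$ has the law of $F^\varepsilon=U_1^\varepsilon-\varepsilon\kappa(z)$, where

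$$
U_t^\varepsilon=\varepsilon\int_0^t\kappa(z+\varepsilon U_r^\varepsilon)\,dr+\int_0^t\sigma(z+\varepsilon U_r^\varepsilon)\,dW_r .
$$

Let $\varepsilon$ range over $[0,1]$. By (H1), $F^\varepsilon$ is smooth in $\varepsilon$. It and its $\varepsilon$-derivatives are bounded in each Malliavin–Sobolev space $\mathbb D^{k,r}$, uniformly in $(\varepsilon,z)$ [17, Section 2.2]. If $J_t$ is the Jacobian of the flow, ellipticity bounds the inverse Malliavin matrix by $C\sup_t|J_tJ_1^{-1}|^2$, whose moments are uniformly bounded.

Under these conditions the integration by parts formula [17, Proposition 2.1.4] writes $E(G\,\partial\phi(F^\varepsilon))$, for a derivative $\partial$ of any order, as $E(\phi(F^\varepsilon)\Xi)$. The moments of $\Xi$ are bounded in terms of Sobolev norms of $G$. Therefore

$$
\partial_\varepsilon^j\,E\phi(F^\varepsilon)=E(\phi(F^\varepsilon)\,\Xi_j),\qquad\|\Xi_j\|_4\le C,\qquad j=1,2 .
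$$

The density $p_\varepsilon$ of $F^\varepsilon$ is positive by ellipticity. It is smooth in $(\varepsilon,u)$, by the same formula applied to the characteristic function. Thus $\partial_\varepsilon^jp_\varepsilon/p_\varepsilon=E(\Xi_j|F^\varepsilon=\cdot)$, and

$$
\|\partial_\varepsilon^2\sqrt{p_\varepsilon}\|_{L^2(du)}\le\tfrac12\|\Xi_2\|_2+\tfrac14\|\Xi_1\|_4^2\le C .
$$

At $\varepsilon=0$ we have $F^0=\sigma W_1$ and

$$
\partial_\varepsilon F^i=\sum_{m,r,r'}\sigma^{mr}\,\partial_m\sigma^{ir'}\int_0^1W^r_t\,dW_t^{r'},
$$

with coefficients evaluated at $z$. Given $W_1$, the last integral has mean $\frac12(W_1^rW_1^{r'}-\delta_{rr'})$. Two Gaussian integrations by parts give

$$
\partial_\varepsilon E\phi(F^\varepsilon)\big|_{0}=\tfrac12\sum a^{ml}(\partial_m\sigma\,\sigma^\star)^{ij}\,E\,\partial_{ijl}\phi(F^0)=\tfrac14\sum\gamma^{ijl}E\,\partial_{ijl}\phi(F^0).
$$

Hence $\partial_\varepsilon p_\varepsilon|_0=R_z\varphi_a$. Taylor's formula now yields

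$$
\sqrt{p_\varepsilon}=\sqrt{\varphi_a}\,(1+\varepsilon R_z/2)+O(\varepsilon^2)\quad\text{in }L^2(du).
$$

The function $\sqrt{\varphi_a(1+\psi(\varepsilon R_z))}$ has the same expansion. ∎

Let $P$, $\tilde P$ and $Q$ be the laws of the chains with kernels $T^{\rm ex}$, $\tilde T$ and $T$, all with the initial law of (1). We write $z_k=(x_k,y_k)$, $0\le k\le M$, for the coordinates. Since $H^2(\tilde T(z,\cdot),T(z,\cdot))\le C\varepsilon^2$, Lemma 2.3 and (6) give

$$
H^2(T^{\rm ex}(z,\cdot),T(z,\cdot))\le C/M,\qquad H^2(P,\tilde P)\le C/M.\tag{7}
$$

Under $T(z,\cdot)$ the variable $\psi(\varepsilon R_z)$ is bounded and centered, with variance $O(1/M)$. So for every $r\ge1$,

$$
E_Q\big((d\tilde P/dQ)^r\big)\le(1+C_r/M)^M\le e^{C_r}.\tag{8}
$$

#### 2.2.2 Reading the skewness from the samples

Let $\Gamma$ be the restriction of $\gamma$ to triples of $Y$-indices. By Itô's formula,

$$
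d\langle Y^i,Y^j\rangle_t=A^{ij}(Z_t)\,dt,\qquad d\langle A^{ij}(Z),Y^l\rangle_t=\Gamma^{ijl}(Z_t)\,dt.\tag{9}
$$

Taking left derivatives shows that $A(Z_t)$ and $\Gamma(Z_t)$ are $\mathcal Y_t$-measurable for $t>0$.

Let $\hat A_k$ and $\hat\Gamma_k$ be the conditional expectations under $P$ of $A(z_k)$ and $\Gamma(z_k)$ given $y_0,\dots,y_k$. We fix bounded Borel versions with $\hat A_k\ge\lambda I$, and use these same functions under every measure. Put

$$
\epsilon_k=|A(z_k)-\hat A_k|+|\Gamma(z_k)-\hat\Gamma_k|,\qquad\rho_M^2=\frac1M\sum_{k<M}E_P\,\epsilon_k^2 .
$$

**Lemma 2.4** *We have $\rho_M^2\le CM^{-1/4}$. In the absence of a parameter, also $\rho_M^2\le C(e_M^2+1/M)$.*

**Proof:** The entries of $A$ and $\Gamma$ are constant multiples of functions $f\in\mathcal F$. For these, (9) gives $\pi_{t_k}f=f(Z_{t_k})$ when $k\ge1$. This proves the second bound.

For the first it suffices to exhibit estimators. We use the usual local realized variances and covariances. Let $L=\lceil\sqrt M\,\rceil$ and $\tau=L/M$. Let $E_t$ be the conditional expectation given $\vartheta$ and the path of $Z$ up to $t$. For a grid point $t$, put

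$$
\tilde A_t=\tau^{-1}\sum_{t\le t_k<t+\tau}\Delta Y_k\,\Delta Y_k^\star .
$$

Itô's formula and Burkholder's inequality give

$$
E_t\tilde A_t=A(Z_t)+O(\tau),\qquad\|\tilde A_t-A(Z_t)\|_4\le C(L^{-1/2}+\tau^{1/2})\le C\tau^{1/2}.
$$

In particular $\tilde A_{t_k-\tau}$ estimates $A(Z_{t_k})$ with mean square error $O(\tau)$.

Next let $I=Y^l_{t+2\tau}-Y^l_{t+\tau}$ and

$$
\tilde\Gamma_t^{ijl}=\tau^{-1}(\tilde A^{ij}_{t+2\tau}-\tilde A^{ij}_t)\,I .
$$

This variable is bounded in $L^2$ and uses only the samples in $[t,t+3\tau]$. Split $\tilde A_{t+2\tau}-\tilde A_t$ into the three terms

$$
\tilde A_{t+2\tau}-A(Z_{t+2\tau}),\qquad A(Z_{t+2\tau})-A(Z_{t+\tau}),\qquad A(Z_{t+\tau})-\tilde A_t .
$$

Multiply each by $I$ and apply $E_t$. The first gives $O(\tau^{3/2})$, by conditioning at time $t+2\tau$. The third gives $O(\tau^{3/2})$, because $E_{t+\tau}I=O(\tau)$. By (9), the second gives $\tau\Gamma^{ijl}(Z_t)+O(\tau^{3/2})$. Thus $E_t\tilde\Gamma_t=\Gamma(Z_t)+O(\tau^{1/2})$.

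Average $\tilde\Gamma_{t_k-3j\tau}$ over $1\le j\le J=\lceil M^{1/4}\rceil$. The centered terms are martingale differences. So the average estimates $\Gamma(Z_{t_k})$ with mean square error at most $C(1/J+\tau+J\tau)\le CM^{-1/4}$. This applies when $t_k\ge3J\tau$. The other indices form a fraction $O(M^{-1/4})$, and $\epsilon_k$ is bounded. ∎

#### 2.2.3 Error of the Euler filter

**Theorem 2.5** *In the setting of Theorem 1.3,*

$$
\max_{n\le M}E\,H^2(\hat\Pi_n,\bar\Pi_n)\le C(\rho_M^2+M^{-1/2}).
$$

Together with Lemma 2.4, this proves Theorem 1.3.

**Proof:** Fix $n\ge1$. Put $v_k=(y_{k+1}-y_k)/\varepsilon$ and

$$
\hat R_k=R[\hat A_k,\hat\Gamma_k],\qquad w_k(v)=1+\psi(\varepsilon\hat R_k(v)),\qquad Q'=\prod_{k<n}w_k(v_k)\cdot Q .
$$

The weight in $Q'$ is a positive function of the samples alone. Hence the conditional law of $(\vartheta,z_n)$ given the samples is $\bar\Pi_n$ under $Q'$, as it is under $Q$. By Lemma 2.1 and (7), it suffices to prove the following:

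> The images of $\tilde P$ and $Q'$ by the map $(\vartheta,y_0,\dots,y_n,x_n)$ are at squared Hellinger distance at most $C(\rho_M^2+\varepsilon)$.

*Step 1. A Gaussian signal noise.* Define $\zeta_k$ by

$$
x_{k+1}=x_k+\varepsilon^2b(z_k)+\varepsilon\beta(z_k)v_k+\varepsilon s(z_k)\zeta_k .
$$

Fix $z_k=z$, and write $E^0$ for expectation under $T(z,\cdot)$. Under this kernel, $v_k\sim\mathcal N(\varepsilon h,A)$ and $\zeta_k\sim\mathcal N(0,I)$ are independent, and $u$ is linear in $(v_k-\varepsilon h,\zeta_k)$. Under $\tilde T(z,\cdot)$, their density is multiplied by $1+\Psi$, where $\Psi=\psi(\varepsilon R_z(u))$.

The density of $v_k$ under $\tilde T(z,\cdot)$ is therefore $(1+r(v))\varphi_A(v-\varepsilon h)$, with $r(v)=E^0(\Psi|v_k=v)$. Integration over the $X$-coordinates of $u$ kills every derivative of $\varphi_a$ that has an $X$-index. Consequently

$$
r(v)=\varepsilon R[A(z),\Gamma(z)](v-\varepsilon h)+O(\varepsilon^3)\quad\text{in }L^2(\varphi_A(\cdot-\varepsilon h)).\tag{10}
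$$

Given $v_k$, the law of $\zeta_k$ has density $(1+\Psi)/(1+r)$ with respect to $\mathcal N(0,I)$. Its $\chi^2$ divergence from $\mathcal N(0,I)$ is at most $4E^0(\Psi^2|v_k)$. Talagrand's inequality [20] states that $W_2^2(\mu,\mathcal N(0,I))\le2\,\mathrm{KL}(\mu\,|\,\mathcal N(0,I))$.

Choosing optimal couplings measurably, we construct on an extension of $\tilde P$ variables $G_k$ with the following properties. Let $\mathcal G_k=\sigma(\vartheta,z_0,\dots,z_k,G_0,\dots,G_{k-1})$. Then $(z_k)$ is Markov for $(\mathcal G_k)$, the variable $G_k$ is $\mathcal N(0,I)$ and independent of $(\mathcal G_k,v_k)$, and

$$
E(|\zeta_k-G_k|^2|\mathcal G_k)\le C\varepsilon^2,\qquad E(\zeta_k|\mathcal G_k)=O(\varepsilon^3),\qquad E(v_k|\mathcal G_k)=O(\varepsilon).\tag{11}
$$

The last two bounds hold because $R_z$ is orthogonal to linear functions.

*Step 2. A second signal with the same observations.* We run the Euler recursion with noise $G_k$ and add a force pulling it towards $x_k$. Paying for such a force by a change of measure is a known device; see [7, 1].

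Let $\bar x_0=x_0$, $\bar z_k=(\bar x_k,y_k)$ and $D_k=x_k-\bar x_k$. For $k\le n-2$, set

$$
\bar x_{k+1}=\bar x_k+\varepsilon^2b(\bar z_k)+\varepsilon\beta(\bar z_k)v_k+\varepsilon s(\bar z_k)G_k+\varepsilon D_k .
$$

At the last step, set $\bar x_n=x_n$.

Use a bar for coefficients evaluated at $\bar z_k$. For $k\le n-2$,

$$
D_{k+1}=(1-\varepsilon)D_k+\varepsilon^2(b-\bar b)+\varepsilon(\beta-\bar\beta)v_k+\varepsilon(s-\bar s)G_k+\varepsilon s\,(\zeta_k-G_k).
$$

By (11), the conditional mean is $(1-\varepsilon)D_k+O(\varepsilon^2|D_k|+\varepsilon^4)$ and the conditional variance is $O(\varepsilon^2|D_k|^2+\varepsilon^4)$. For small $\varepsilon$ it follows that $E|D_{k+1}|^2\le(1-\varepsilon)E|D_k|^2+C\varepsilon^4$. Hence

$$
E|D_k|^2\le C\varepsilon^3 .\tag{12}
$$

Let $\bar P$ be the law of $(\vartheta,\bar z_0,\dots,\bar z_n)$. It gives the parameter, the samples and the final state the same joint law as $\tilde P$. It remains to bound $H^2(\bar P,Q')$.

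*Step 3. Normalization of $Q'$.* Put

$$
m_k=\int w_k(v)\,\varphi_{\bar A}(v-\varepsilon\bar h)\,dv,\qquad Q_k=m_k^{-1}\,w_k\cdot T(\bar z_k,\cdot).
$$

Let $Q''$ be the probability with kernels $Q_k$, so that $Q'=\prod_km_k\cdot Q''$. Since $\hat R_k$ is odd,

$$
m_k-1=\varepsilon\int\hat R_k(v+\varepsilon\bar h)\varphi_{\bar A}(v)\,dv+O(\varepsilon^3)=\varepsilon^2\,\bar h\cdot\!\int\nabla\hat R_k\,\varphi_{\bar A}\,dv+O(\varepsilon^3).
$$

The last integral vanishes when $\bar A=\hat A_k$, by integration by parts and orthogonality. It is Lipschitz in $\bar A$. Therefore

$$
|m_k-1|\le C\big(\varepsilon^2|A(\bar z_k)-\hat A_k|+\varepsilon^3\big).\tag{13}
$$

*Step 4. Comparison of the transitions.* Let $P_k$ be the law of $\bar z_{k+1}$ given $\mathcal G_k$, and first let $k\le n-2$.

Given $v_k$, the laws of $\bar x_{k+1}$ under $P_k$ and $Q_k$ are Gaussian with the same covariance $\varepsilon^2\bar S$. Their means differ by $\varepsilon D_k$. By (5), their Hellinger distance is at most $C|D_k|$.

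For the law of $v_k$ we pass through the four densities

$$
(1+r)\,\varphi_A(\cdot-\varepsilon h),\quad w_k\,\varphi_A(\cdot-\varepsilon h),\quad w_k\,\varphi_{\bar A}(\cdot-\varepsilon\bar h),\quad m_k^{-1}w_k\,\varphi_{\bar A}(\cdot-\varepsilon\bar h).
$$

The functions $1+r$ and $w_k$ take values in $[\frac12,\frac32]$. The three successive Hellinger distances are at most $C\varepsilon(\epsilon_k+\varepsilon)$ by (10), $C|D_k|$ by (5), and $C\varepsilon^2$ by (13). Thus

$$
H^2(P_k,Q_k)\le C(\varepsilon^2\epsilon_k^2+\varepsilon^4+|D_k|^2).
$$

For the last step, $P_{n-1}=\tilde T(z_{n-1},\cdot)$. Passing through $T(z_{n-1},\cdot)$ and $T(\bar z_{n-1},\cdot)$ gives

$$
H^2(P_{n-1},Q_{n-1})\le C(\varepsilon^2+\varepsilon^{-2}|D_{n-1}|^2).
$$

By (4) and (7), $\varepsilon^2\sum_kE_{\tilde P}\epsilon_k^2\le C(\rho_M^2+\varepsilon^2)$. There are at most $\varepsilon^{-2}$ steps, so (6) and (12) yield

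$$
H^2(\bar P,Q'')\le C(\rho_M^2+\varepsilon).\tag{14}
$$

*Step 5. Removing the normalization.* By (13), $\sum_k|m_k-1|$ is bounded and

$$
\Big(\prod_k\sqrt{m_k}-1\Big)^2\le C(\Phi+\varepsilon^2),\qquad\Phi=\varepsilon^2\sum_{k<n}|A(\bar z_k)-\hat A_k|^2 .
$$

The function $\Phi$ is bounded, and $\bar P\Phi\le C(\rho_M^2+\varepsilon^2)$ by (12). From (4) and (14) we obtain

$$
H^2(Q'',Q')\le C(Q''\Phi+\varepsilon^2)\le C(\rho_M^2+\varepsilon).
$$

With (14), this completes the proof. ∎

### 2.3 A Degenerate Signal

The force in Step 2 reduces the gap between the two signals from the usual order $\varepsilon$ to $\varepsilon^{3/2}$. It can be paid for only in directions where the signal has noise of its own. The following example shows what can happen otherwise.

**Proof of Theorem 1.4 (i):** Let $X=(\theta,U)$, where $\theta$ is constant in time and uniform on $\{0,\pi/2\}$. Let $U_0=0$ and

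$$
dY=\exp\big(\sin\theta\,\sin(U-\sin Y)\big)\,dV,\qquad dU=\cos Y\,dY-\tfrac12\sin Y\,dt .
$$

For both values of $\theta$ the solution is $Y=V$, $U=\sin V$. So $\pi_1f=1/2$ for $f=\sin\theta$.

Let $\bar U_k$ be the Euler recursion for $U$ driven by the samples. Put $d_k=\bar U_k-\sin Y_{t_k}$ and $G_k=\Delta Y_k/\varepsilon$. The $G_k$ are independent standard Gaussian variables. Then $\bar\pi_Mf=(1+e^{-\mathcal L_M})^{-1}$, where

$$
\mathcal L_M=\sum_{k<M}\Big(-\sin d_k+\tfrac12G_k^2\,(1-e^{-2\sin d_k})\Big).
$$

Given the past, the $k$-th term has mean $-d_k^2+O(|d_k|^3)$. Its mean and its variance are both $O(d_k^2)$. By Taylor's formula,

$$
d_{k+1}-d_k=\tfrac12\varepsilon^2\sin Y_{t_k}\,(G_k^2-1)+\tfrac16\varepsilon^3\cos Y_{t_k}\,G_k^3+O(\varepsilon^4G_k^4).
$$

The first two terms are martingale differences. Hence

$$
\|d_k\|_4\le C\varepsilon,\qquad Ed_k^2=\frac{\varepsilon^2}2\int_0^{t_k}E\sin^2V_r\,dr+O(\varepsilon^3).
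$$

It follows that $\mathcal L_M$ is bounded in $L^2$ and that

$$
E\mathcal L_M\longrightarrow-\frac12\int_0^1\!\!\int_0^tE\sin^2V_r\,dr\,dt<0 .
$$

So $\mathcal L_M$ does not tend to 0 in probability, and $\bar\pi_Mf$ does not tend to $1/2$. ∎

## 3 Interacting Particle System Model

From now on there is no parameter, (H1) and (H2) hold, and $L=\lceil\sqrt M\,\rceil$.

### 3.1 Translations of the Euler chain

The next lemma says that over $L$ steps the samples cannot reliably detect a displacement of the signal of size $M^{-1/4}$. It gives both the upper bound on the number of particles and the lower bound on $e_M$.

**Lemma 3.1** *Let $\varrho\le M^{-1/4}$. Let $c_0,\dots,c_L\in\mathbb R^p\times\{0\}$ satisfy $|c_j|\le\varrho$ and $|c_{j+1}-c_j|\le\varrho/L$. Consider the law of the Euler chain $(z_j)_{j\le L}$ started at $z$, and the law of $(z_j+c_j)_{j\le L}$ when the chain is started at $z-c_0$. For large $M$, and in either order, these laws satisfy*

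$$
1+\chi^2\le\exp(CL\varrho^2).
$$

**Proof:** Both chains start at $z$. From a point $z'$, the second has the transition

$$
\mathcal N\big(z'+c_{j+1}-c_j+\varepsilon^2\kappa(z'-c_j),\ \varepsilon^2a(z'-c_j)\big).
$$

Compare it with $T(z',\cdot)$ after rescaling space by $1/\varepsilon$. Since $L\varepsilon\ge1$, the means and the covariances differ by at most $C\varrho$. By (5), each step contributes at most a factor $e^{C\varrho^2}$, uniformly in $z'$. ∎

### 3.2 Error bounds and order of convergence

#### 3.2.1 Mean error bounds

When $A$ depends on $x$, the weights $g_k$ vary by factors of order one at each step. The usual recursive estimates then grow exponentially in $M$. We instead treat the particle system as a probabilistic model for the observations and compare that model with the Euler one. This follows the comparison of approximate beliefs by McAllester and Singh [15] and the extended measure of Andrieu, Doucet and Holenstein [2]. The one-step estimate is a covering bound of the kind used by Han and Verdú [10].

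**Proposition 3.2** *For every $\delta\in(0,1)$, $n\le M$ and $f\in\mathcal F$,*

$$
E|\bar\pi_nf-\pi_n^{M,N}f|^2\le C_\delta\big(M^{-1/2}+M^{1+p/4}N^{\delta-1}\big).
$$

**Proof:** We have $\|T^Lf-f\|\le CM^{-1/4}$. So it suffices to bound the mean of

$$
\Phi=|\bar\pi_nT^Lf-\pi_n^{M,N}T^Lf|^2\le4 .
$$

We first let the samples come from the Euler chain, continued up to time $n+L$. We write $E_Q$ for expectation over this chain and the particles.

Let $\omega_k=(y_{k+1},\dots,y_n,z_{n+L})$. Let $p_k(x,\omega_k)>0$ be its density given $z_k=(x,y_k)$, and write $\mu p_k=\int\mu(dx)p_k(x,\cdot)$. Let $\eta_k=N^{-1}\sum_i\delta_{\xi_k^i}$. By (2) and the Markov property,

$$
\eta_kp_k(\omega_k)=\eta_k(g_k)\ \mu_{k+1}p_{k+1}(\omega_{k+1}),\qquad k<n.\tag{15}
$$

For $0\le k\le n$, put

$$
\ell_k=\frac{\eta_kp_k(\omega_k)}{\mu_kp_k(\omega_k)},\qquad\Lambda_k=\ell_0\cdots\ell_k,\qquad\Lambda_{-1}=1.
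$$

Then $E_Q(\ell_k|\omega_0,\xi_0,\dots,\xi_{k-1})=1$.

The variable $\omega_0$ has density $\nu p_0$. By (15), after weighting by $\Lambda_{k-1}$, the law of $(\omega_0,\xi_0,\dots,\xi_k)$ is

$$
\prod_{j<k}\Big[\mu_j^{\otimes N}(d\xi_j)\,\eta_j(g_j)\,dy_{j+1}\Big]\ \mu_k^{\otimes N}(d\xi_k)\ \mu_kp_k(\omega_k)\,d\omega_k.\tag{16}
$$

Weighting by $\Lambda_k$ instead replaces $\mu_kp_k$ by $\eta_kp_k$.

In particular, given the samples up to time $n$ and the particles, $z_{n+L}$ has law $\pi_n^{M,N}T^L$ after weighting by $\Lambda_n$. Before weighting it has law $\bar\pi_nT^L$. By (4), Lemma 2.1 and the second bound of Lemma 2.2,

$$
E_Q\Phi\le16\,E_Q(\sqrt{\Lambda_n}-1)^2\le160\sum_{k=0}^nE^{(k)}H^2(\eta_kp_k,\mu_kp_k),\tag{17}
$$

where $E^{(k)}$ is expectation under (16).

Let $|x-x'|\le M^{-1/4}$, and apply Lemma 3.1 with $c_j=(1-j/L)(x-x',0)$. This translation changes neither the samples nor the state after $L$ steps. Since $\omega_k$ is obtained from $(y_{k+1},\dots,y_{k+L},z_{k+L})$ by a Markov kernel, we get

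$$
\int\frac{p_k(x,\omega)^2}{p_k(x',\omega)}\,d\omega\le C.\tag{18}
$$

For $\mathsf R\ge1$, cover the ball $\{|x|\le\mathsf R\}$ by at most $C\mathsf R^pM^{p/4}$ disjoint cubes of diameter $M^{-1/4}$. Condition on $(y_0,\dots,y_k,\xi_0,\dots,\xi_{k-1})$. For a cube $\mathcal C$ with $\mu_k(\mathcal C)>0$, let $\mu^{\mathcal C}$ and $\eta^{\mathcal C}$ be the restrictions of $\mu_k$ and $\eta_k$, and let $\mu^\circ=\mu^{\mathcal C}/\mu_k(\mathcal C)$.

We use $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, the independence of the particles, Jensen's inequality for $1/v$, and (18). This gives

$$
\begin{aligned}
E\,H^2(\eta^{\mathcal C}p_k,\mu^{\mathcal C}p_k)&\le\frac1N\int\frac{\int\mu^\circ(dx)\,p_k(x,\omega)^2}{\mu^\circ p_k(\omega)}\,d\omega\\
&\le\frac1N\iint\mu^\circ(dx)\mu^\circ(dx')\int\frac{p_k(x,\omega)^2}{p_k(x',\omega)}\,d\omega\le\frac CN .
\end{aligned}
$$

The complement of the cubes contributes at most $2\mu_k(|x|>\mathsf R)$, because $H^2$ is bounded by the sum of the two masses.

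Under (16), for $j<k$ and $F\ge0$, the mean of $\mu_{j+1}F(\cdot,y_{j+1})$ equals the mean of $\mu_j(TF)(\cdot,y_j)$. By induction and (H1),

$$
E^{(k)}\mu_k(|x|>\mathsf R)=Q(|x_k|>\mathsf R)\le C_r\mathsf R^{-r}\quad\text{for every }r.
$$

Take $\mathsf R=N^{\delta/2p}$ and $r=2p/\delta$. Subadditivity of $H^2$ and (17) give

$$
E_Q\Phi\le C_\delta\,M^{1+p/4}N^{\delta/2-1}.
$$

Finally we return to the true samples. The conditional mean of $\Phi$ given the samples is the same function under $P$, $\tilde P$ and $Q$. By (4), (7), (8) and Hölder's inequality,

$$
E_P\Phi\le2E_{\tilde P}\Phi+\frac CM\le C_\delta(E_Q\Phi)^{1-\delta/2}+\frac CM\le C_\delta M^{1+p/4}N^{\delta-1}+\frac CM .\qquad∎
$$

Combining Proposition 3.2 with Theorem 2.5 and (4), we obtain

$$
E|\hat\pi_nf-\pi_n^{M,N}f|^2\le C_\delta\big(\rho_M^2+M^{-1/2}+M^{1+p/4}N^{\delta-1}\big).\tag{19}
$$

Theorem 1.2 follows from (19) and the first bound of Lemma 2.4.

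#### 3.2.2 Order of convergence

**Proposition 3.3** *If $A$ is not a function of $y$ alone, then $e_M\ge cM^{-1/4}$ for all large $M$.*

**Proof:** Some entry of $A$ has a nonzero derivative in an $X$-direction. Hence there are a multiple $f\in\mathcal F$ of this entry, a unit vector $\mathbf e\in\mathbb R^p\times\{0\}$, an open ball $\mathcal B$ and $a_0>0$ such that

$$
|f(z+\varrho\mathbf e)-f(z)|\ge2a_0\varrho\qquad\text{for }z\in\mathcal B\text{ and small }\varrho>0 .
$$

By ellipticity, the probability that $Z_t\in\mathcal B$ is at least some $a_1>0$ for all $t\in[\frac12,1]$.

Let $n\ge M/2$ and $\varrho=rM^{-1/4}$, with $r\le1$. We compare the laws under $P$ of

$$
(y_0,\dots,y_n,z_n)\qquad\text{and}\qquad(y_0,\dots,y_n,z_n+\varrho\mathbf e).
$$

Replace the last $L$ transitions by Euler transitions. By (6) and (7), this moves each law by at most $C\sqrt{L/M}$ in Hellinger distance. Lemma 3.1, with $c_j=(j/L)\varrho\mathbf e$, bounds the distance between the modified laws by $Cr$. So the original laws are at distance at most $Cr+o(1)$.

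On $\{z_n\in\mathcal B\}$, at least one of $|f(z_n)-\hat\pi_nf|$ and $|f(z_n+\varrho\mathbf e)-\hat\pi_nf|$ is at least $a_0\varrho$. By (4),

$$
2P\big(|f(z_n)-\hat\pi_nf|\ge a_0\varrho\big)\ge a_1-Cr-o(1).
$$

Fix $r$ so small that the right side is at least $a_1/2$ for large $M$. By (9), $\pi_{t_n}f=f(Z_{t_n})$. Hence $E|\pi_{t_n}f-\hat\pi_nf|^2\ge cM^{-1/2}$ for all $n\ge M/2$. ∎

**Proof of Theorem 1.1:** Take $\delta=1/(p+7)$. For $N\ge M^{(p+7)/4}$, the last term of (19) is at most $M^{-1/2}$. By (3), (19) and the second bound of Lemma 2.4,

$$
\mathcal E(\pi^{M,N})^2\le e_M^2+C(\rho_M^2+M^{-1/2})\le C(e_M^2+M^{-1/2}).\tag{20}
$$

Part (ii) now follows from Proposition 3.3.

For (i), fix $t\in(0,1]$ and let $n=\lfloor Mt\rfloor$. Bounded continuous functions of finitely many $Y_r$, $r\le t$, are dense in $L^2(\mathcal Y_t)$. Since $Y$ is continuous, each is an $L^2$ limit of functions of $Y_{t_0},\dots,Y_{t_n}$ as $M\to\infty$. Also $f(Z_{t_n})\to f(Z_t)$ in $L^2$. Hence both $\hat\pi_nf$ and $\pi_{t_n}f$ tend to $\pi_tf$ in $L^2$. With Theorem 1.2, this gives the convergence at time $t$.

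By dominated convergence, the time average in the definition of $e_M$ tends to zero for each $f$. The convergence is uniform on $\mathcal F$, because the laws of the $Z_t$ are tight and $\mathcal F$ is compact for locally uniform convergence. Thus $e_M\to0$, and (20) completes the proof. ∎

**Remark 3.4:** The first inequality in (20) and Lemma 2.4 give $\mathcal E(\pi^{M,N})^2\le e_M^2+CM^{-1/4}$. So the ratio $\mathcal E(\pi^{M,N})/e_M$ tends to 1 whenever $M^{1/8}e_M\to\infty$.

**Proof of Theorem 1.4 (ii):** Let $X$ be a Brownian motion started at 0, and let $dY=\sqrt{A(X)}\,dV$, with $A>1$ strictly increasing. By (9), $\pi_t=\delta_{Z_t}$.

For an integer $j\ge1$, let $\Omega_j=\{X_t\le-j\text{ on }[\frac12,1]\}$ and

$$
\upsilon_j=\inf_{3/4\le t\le1}E\Big(\inf_{u\in\mathbb R}E\big(1_{\Omega_j}(\sin X_t-u)^2\,\big|\,X_{1/2}\big)\Big).
$$

The expectation is continuous in $t$. It is positive, because $X_t$ has a density given $X_{1/2}$ and $\Omega_j$. So $\upsilon_j>0$, and $\upsilon_j$ does not depend on $A$.

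Suppose that $M$ is even and $A(-j)\le1+1/M$. Given a signal path in $\Omega_j$, the increments $\Delta Y_k$ after time $1/2$ are independent centered Gaussian variables, with variances between $\varepsilon^2$ and $\varepsilon^2(1+1/M)$. Their joint density is at least $(1+1/M)^{-M/4}\ge\frac12$ times that of independent $\mathcal N(0,\varepsilon^2)$ variables. The latter carry no information about $X$. So every method estimates $\sin X_{t_n}$, for $t_n\ge3/4$, with mean square error at least $\upsilon_j/2$. It follows that $e_M^2\ge\upsilon_j/8$.

Choose even integers $M_j\uparrow\infty$ with $r_{M_j}^2\le\upsilon_j/8$. Take $A(x)=1+\sum_{i\in\mathbb Z}a_i\,\phi(x-i)$, where $\phi$ is smooth, equals 0 on $(-\infty,0]$ and 1 on $[2,\infty)$, and is strictly increasing in between. Choose the $a_i>0$ summable and so small that $A(-j)\le1+1/M_j$ for all $j$. Then $e_{M_j}\ge r_{M_j}$ for all $j$. ∎

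## Concluding Remarks

For smooth uniformly elliptic pairs, the Euler scheme followed by selection at every step solves the continuous time filtering problem. It needs no intermediate simulation points and no knowledge of which functions of the signal the observation reveals. When the observation noise depends on the signal, no method using the same samples has a better order of error in the sense of $\mathcal E$.

The results have the following limits.

* Optimality is in the number of samples, for the time averaged error and the worst test function in $\mathcal F$. We do not claim that the exponent $(p+7)/4$ for the number of particles is sharp, nor the exponent $1/4$ in Theorems 1.2 and 1.3.
* The constants depend on the time horizon.
* In the classical model, the bounds of [3] are better than (20).

Theorem 1.4 (i) shows that general degenerate signals need a different scheme. We do not know whether an equally simple one is rate optimal for all of them.

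## References

[1] ALTSCHULER J.M., CHEWI S. (2024). Shifted composition III: local error framework for KL divergence. arXiv:2412.17997.

[2] ANDRIEU C., DOUCET A., HOLENSTEIN R. (2010). Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 72.

[3] CRISAN D., DEL MORAL P., LYONS T.J. (1999). Interacting particle systems approximations of the Kushner–Stratonovitch equation. *Adv. Appl. Probab.* 31.

[4] CRISAN D., KOURITZIN M.A., XIONG J. (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14.

[5] CRISAN D., ORTIZ-LATORRE S. (2017). A high order time discretization of the solution of the non-linear filtering problem. arXiv:1711.08012.

[6] DEL MORAL P., JACOD J., PROTTER Ph. (2001). The Monte-Carlo method for filtering with discrete-time observations. *Probab. Theory Related Fields* 120.

[7] FANG W., GILES M.B. (2019). Multilevel Monte Carlo method for ergodic SDEs without contractivity. *J. Math. Anal. Appl.* 476.

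[8] GENON-CATALOT V., LARÉDO C. (2014). Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. *Ann. Statist.* 42.

[9] GOBET E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* 7.

[10] HAN T.S., VERDÚ S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

[11] JACOD J., SHIRYAEV A.N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

[12] JOANNIDES M., LEGLAND F. (1997). Nonlinear filtering with continuous time perfect observations and noninformative quadratic variation. *36th IEEE Conference on Decision and Control*.

[13] JOHANNES M., POLSON N., STROUD J. (2009). Optimal filtering of jump diffusions: extracting latent states from asset prices. *Rev. Financ. Stud.* 22.

[14] KONAKOV V., MAMMEN E., WOERNER J. (2014). Statistical convergence of Markov experiments to diffusion limits. *Bernoulli* 20.

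[15] McALLESTER D., SINGH S. (1999). Approximate planning for factored POMDPs using belief state simplification. *15th Conference on Uncertainty in Artificial Intelligence*.

[16] NELSON D.B., FOSTER D.P. (1994). Asymptotic filtering theory for univariate ARCH models. *Econometrica* 62.

[17] NUALART D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[18] PICARD J. (1984). Approximation of nonlinear filtering problems and order of convergence. *Lecture Notes in Control and Inform. Sci.* 61, Springer.

[19] ROBERTS G.O., STRAMER O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis–Hastings algorithm. *Biometrika* 88.

[20] TALAGRAND M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

[21] ZHUMEKENOV A., BESKOS A., CRISAN D., JASRA A., KANTAS N. (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.
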